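\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,natbib,enumitem}
\setlist{nolistsep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\medbreak\noindent\textbf{Proof}\quad}{\hfill$\blacksquare$\bigbreak}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\xf}{x_{\mathrm{far}}}
\newcommand{\xm}{x_{\mathrm{mid}}}
\begin{document}
\title{Comparing Controlled Experiments: Which Tests Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renou and Venel rank controlled experiments by a condition that must hold for every test kernel, and ask whether fewer kernels would do. We strengthen their characterization to an exact formula for payoff losses, valid when the state evolves under control, and we answer their question. The kernels built from a given set of lotteries suffice if and only if that set is dense. Already with two states, two periods and two controls, the failed tests can trace out any open semialgebraic set, and deciding the ranking is complete for the universal theory of the reals.
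\end{abstract}

\section{Introduction}

What does it take to verify that one source of information is better than another? For a single decision, \citet{blackwell51,blackwell53} shows that it takes one garbling. \citet{rv} show that one garbling is still enough when decisions are repeated and discounted, provided that information arrives exogenously. When decisions affect what is learned, their characterization takes a different form. Decisions induce lotteries over \emph{controls}, and controls drive the signals. An experiment $f$ is more valuable than an experiment $g$ exactly when, for every \emph{test kernel}, some garbling solves a nonlinear system of equations. A test kernel assigns lotteries over controls to the histories of $g$, so there is a continuum of systems to solve. Renou and Venel leave open whether a smaller class of kernels, such as the deterministic ones, would suffice. This paper gives a sharp form of their theorem and settles that question.\medskip

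We first replace each nonlinear system by a linear program. The largest value of these programs is exactly the most that a decision-maker can lose by using $f$ in place of $g$ (Theorem \ref{th:loss}). The formula holds when the state changes over time and responds to the controls. It also holds lottery set by lottery set: the kernels with values in a set $L$ measure the loss in the problems whose decisions induce lotteries in $L$.\medskip

Our main result identifies the sets $L$ that are enough for \emph{all} problems. They are the dense ones (Theorem \ref{th:dense}). Deterministic kernels therefore do not suffice, and nor does any finite list of kernels chosen on the basis of the signal sets alone. The result is quantitative. For discount factors with a finite mean, the worst loss that escapes the $L$-valued tests is of the order of the covering radius of $L$.\medskip

We then ask whether the tests that a pair of experiments fails have any structure that another characterization could exploit. With two states, two periods and two controls, their projections on the first period are precisely the open semialgebraic sets (Theorem \ref{th:universal}). As a consequence, deciding whether $f$ is more valuable than $g$ is as hard as deciding that a system of polynomial inequalities has no real solution (Theorem \ref{th:complexity}). Without controls, it is one linear program. Finally, we solve the arrival-time application of Renou and Venel, where their condition needs a correction.\medskip

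Besides \citet{rv}, the closest papers are \citet{greenshtein} and \citet{ww}. Both take the flow of information as given, so test kernels do not arise. Section \ref{sec:lit} discusses them, together with the origins of our tools. We stress that our lower bounds concern the worst case. Particular families of experiments, such as the arrival-time family, can be ranked by simple inequalities.

\section{An Introductory Example}\label{sec:example}

There are two equally weighted periods and two equally likely states. In the first period, the decision-maker sees one of two equally likely signals, independent of the state, and makes a decision. The decision puts her in touch with one of three sources: expert 1, expert 2, or an archive. These are the controls. Before the second decision, the source either reveals the state or stays silent. Table \ref{tab:example} gives the probability of revelation.

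\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}\hline
$f$ & expert 1 & expert 2 & archive\\ \hline
$x$ & $1$ & $0$ & $1/2$\\ \hline
$x'$ & $0$ & $1$ & $1/2$\\ \hline
\end{tabular}\qquad
\begin{tabular}{|c|c|c|c|}\hline
$g$ & expert 1 & expert 2 & archive\\ \hline
$y$ & $1$ & $1$ & $1/2$\\ \hline
$y'$ & $0$ & $0$ & $1/2$\\ \hline
\end{tabular}
\caption{Probability of learning the state, by first signal and control}\label{tab:example}
\end{table}

Under $f$, exactly one expert is informed and the first signal says which. Under $g$, the first signal says whether both are informed or neither is.\medskip

Suppose that every decision leads to one source for sure. If the experts reveal the state with probabilities $w_1$ and $w_2$, the optimal payoff has the form
\[
\psi(w_1,w_2)=\max\{m_1+Ew_1,\;m_2+Ew_2,\;m_3\}.
\]
Here $E\ge0$ is the discounted value of learning the state, and $m_k=-\infty$ if no decision leads to source $k$. Now $\psi(1,1)$ is the larger of $\psi(1,0)$ and $\psi(0,1)$, while $\psi(0,0)$ is at most the smaller. Hence $\psi(1,0)+\psi(0,1)\ge\psi(1,1)+\psi(0,0)$, and $f$ is at least as good as $g$ in every such problem.\medskip

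Suppose next that the decision-maker must guess the state, and can either visit the archive or call a switchboard that picks an expert uniformly at random. Under $f$, she learns the state with probability $1/2$ whatever she does. Under $g$, she calls after $y$, visits the archive after $y'$, and learns the state with probability $3/4$. The ranking is reversed.\medskip

One might hope to repair the deterministic tests by adding a few lotteries, such as the fair one used here, or to escape the difficulty when there are only two controls. We show that neither works.

\section{Formulation of the Problem}

\subsection{The Problem}

We use the controlled model of \citet[Section 4.3]{rv}, and in addition let the state evolve. Periods are $t=1,\dots,T\le\infty$. The sets of states $\Theta$, controls $K$ and period-$t$ signals $X_t$ and $Y_t$ are finite.\footnote{We use a single set of controls to lighten the notation. Theorem \ref{th:loss} and its proof are unchanged if $K$ and $L$ vary with the period, with $\rad(L)$ read as a supremum over periods.} Superscripts denote sequences, as in $x^t=(x_1,\dots,x_t)$. We write $\|\cdot\|$ for the total variation distance, which is half the $\ell^1$ distance, and $Q(v)$ for the integral of a function $v$ against a measure $Q$.\medskip

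\textbf{Experiments.} An experiment $f$ is a family of kernels
\[
f_t:\Theta^{t-1}\times X^{t-1}\times K^{t-1}\to\Delta(\Theta\times X_t),
\]
which draw the current state and signal. The decision-maker observes signals and controls, so her histories form the set $H=\bigcup_t(X^t\times K^{t-1})$. For $h=(x^t,k^{t-1})$, let $|h|=t$ and
\[
f(h,\theta)=\sum_{\theta^t:\,\theta_t=\theta}\ \prod_{i\le t}f_i(\theta_i,x_i\mid\theta^{i-1},x^{i-1},k^{i-1}).
\]
The experiment $g$ has signals in $Y_t$, histories $S=\bigcup_t(Y^t\times K^{t-1})$ and weights $g(s,\theta)$. The state is \emph{fixed} if, under both experiments, it is drawn once from the same full-support prior and never changes. A pair $(f,g)$ is \emph{elementary} if the state is fixed, $\Theta=\{0,1\}$, and the signal sets are singletons after period 2.\medskip

\textbf{Discount factors.} A discount factor $\delta$ is a probability on the set of periods. When $T=\infty$, we assume that every $\delta_t$ is positive. This serves only to ensure that an infimum below is attained.\medskip

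\textbf{Decision problems.} A problem $(A,u,\kappa)$ consists of a finite set of decisions $A$, a payoff $u:A\times\Theta\to\mathbb R$, and control maps $\kappa_t:A\times K^{t-1}\to\Delta(K)$. In period $t$, the decision-maker sees her signal and chooses $a_t$, and then $k_t$ is drawn from $\kappa_t(\cdot\mid a_t,k^{t-1})$. A strategy may randomize, and may depend on the history and on past decisions. We write $V_f(A,u,\kappa)$ for the largest expectation of $\sum_t\delta_tu(a_t,\theta_t)$ under $f$.

\begin{definition}
For a non-empty set of lotteries $L\subseteq\Delta(K)$, the \emph{loss} $D_L(f,g)$ is the supremum of $V_g(A,u,\kappa)-V_f(A,u,\kappa)$ over the problems whose payoffs lie in $[0,1]$ and whose control maps take values in $L$. We write $D(f,g)$ when $L=\Delta(K)$. The experiment $f$ is \emph{more valuable} than $g$ if $D(f,g)=0$.
\end{definition}

With a fixed state, Renou and Venel compare payoffs state by state. Their definition is equivalent to this one by the usual separation argument, since the discounted distributions on $A\times\Theta$ attainable under $f$ form a compact convex set.

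\subsection{Test Kernels: A Brief Review}

A \emph{test kernel}, or simply a test, is a family $\xi_t:S\times K^{t-1}\to\Delta(K)$. It is thus a control map for a problem in which a decision is the announcement of a history of $g$. Under $g$, the decision-maker can announce her actual history. The discounted distribution of announcements and states is then
\[
G^\xi(s,\theta)=\delta_t\,g(s,\theta)\prod_{i<t}\xi_i\big(k_i\mid(y^i,k^{i-1}),k^{i-1}\big),\qquad s=(y^t,k^{t-1}).
\]
Under $f$, she can draw her announcements from a \emph{garbling} $\gamma:H\to\Delta(S)$. Let $F^{\xi,\gamma}$ be the resulting discounted distribution on $S\times\Theta$. The pair $(f,g)$ \emph{passes} the test $\xi$ if $F^{\xi,\gamma}=G^\xi$ for some $\gamma$, and \emph{fails} it otherwise.

\begin{theorem}[\citealp{rv}]\label{th:rv}
With a fixed state, $f$ is more valuable than $g$ if and only if $(f,g)$ passes every test.
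\end{theorem}

They call this condition $\delta$-sufficiency. The equation $F^{\xi,\gamma}=G^\xi$ is nonlinear in $\gamma$, because early announcements change the law of later histories. They propose to solve it as a fixed-point problem, one test at a time.

\section{Comparison of Controlled Experiments}

\subsection{Tests and Losses}

The fixed point disappears if we work with the probability of reaching a history and making an announcement there. A \emph{plan} for $\xi$ is a function $r:H\times S\to\mathbb R_+$ such that
\begin{equation}\label{eq:flow}
\sum_sr(x_1,s)=1,\qquad \sum_sr\big((h,k,x),s\big)=\sum_sr(h,s)\,\xi_t(k\mid s,k^{t-1})
\end{equation}
for every $x_1$, every $h=(x^t,k^{t-1})$ with $t<T$, and every one-period extension $(h,k,x)$ of $h$. Let
\[
F^r(s,\theta)=\sum_h\delta_{|h|}f(h,\theta)\,r(h,s),\qquad d(\xi)=\inf_{r\text{ a plan for }\xi}\|G^\xi-F^r\|.
\]
When $T$ is finite, $d(\xi)$ is the value of a finite linear program. Let $\Xi_L$ be the set of tests with values in $L$, and let
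\[
\rad(L)=\max_{\alpha\in\Delta(K)}\ \inf_{\beta\in L}\|\alpha-\beta\|
\]
be the covering radius of $L$. It is zero exactly when $L$ is dense.

\begin{theorem}\label{th:loss}
Let $f$ and $g$ be any experiments and let $L\subseteq\Delta(K)$ be non-empty.
\begin{enumerate}[label=(\alph*)]
\item The pair passes the test $\xi$ if and only if $d(\xi)=0$.
\item $D_L(f,g)=\sup_{\xi\in\Xi_L}d(\xi)$.
\item $D_L(f,g)\le D(f,g)\le D_L(f,g)+2\sum_t\delta_t\min\{1,(t-1)\rad(L)\}$.
\end{enumerate}
\end{theorem}

Theorem \ref{th:rv} is the case of a fixed state, $L=\Delta(K)$ and zero loss. With a single control, we recover the characterizations of \citet{rv} for exogenous information, with a fixed or a time-varying state. Part (b) also says what the deterministic tests do achieve: they characterize the ranking in the problems with deterministic control maps.

\subsection{Which Tests Are Needed?}

Part (c) shows that a dense set of lotteries is enough. Our main result shows that nothing less is, and that the dependence on the covering radius cannot be improved. Let $\operatorname{miss}(L)$ be the supremum of $D(f,g)$ over all pairs that pass every test in $\Xi_L$.

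\begin{theorem}\label{th:dense}
Let $|K|\ge2$ and $0<\delta_1<1$, and let $L\subseteq\Delta(K)$ be non-empty. The following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item Whenever a pair $(f,g)$ passes every test in $\Xi_L$, $f$ is more valuable than $g$.
\item Statement (1) holds for elementary pairs.
\item $L$ is dense in $\Delta(K)$.
\end{enumerate}
Moreover, there is a constant $c>0$, depending only on $|K|$ and $\delta_1$, such that
\[
c\,\rad(L)\ \le\ \operatorname{miss}(L)\ \le\ 2\sum_t\delta_t\min\{1,(t-1)\rad(L)\}.
\]
\end{theorem}

The two bounds have the same order whenever $\sum_tt\delta_t<\infty$, which covers finite horizons and geometric discounting. For instance, if we test only the lotteries whose probabilities are multiples of $1/N$, the worst undetected loss is of order exactly $1/N$.

The lower bound follows from a more precise statement: the failed tests can be confined to a neighborhood of any lottery we like. For a first-period signal $y\in Y_1$, write $\xi_y=\xi_1(\cdot\mid y)$.

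\begin{proposition}\label{prop:local}
Let $|K|\ge2$ and $0<\delta_1<1$. There are signal sets depending only on $K$, a signal $y_*\in Y_1$, and a constant $c=c(|K|,\delta_1)>0$ with the following property. For all $\alpha\in\Delta(K)$ and $\varepsilon\in(0,1]$, some elementary pair with these signal sets satisfies $D(f,g)\ge c\,\varepsilon$, and yet passes every test with $\|\xi_{y_*}-\alpha\|\ge\varepsilon$.
\end{proposition}

This rules out more than the classes $\Xi_L$. A class of tests of any form that is valid for these signal sets must contain a dense set of values of $\xi_{y_*}$. In particular, it cannot be finite.

Here is the idea. We arrange that $f$ can imitate the first period of $g$ in many ways. When $\xi_{y_*}\ne\alpha$, some of them shift the controls toward the signals of $f$ after which they are most informative. The gain is proportional to $\|\xi_{y_*}-\alpha\|$, whatever the direction of the deviation. At $\alpha$ there is nothing to gain. It remains to give $g$ a second-period advantage of order $\varepsilon$.\medskip

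Renou and Venel also suggest restricting the control maps, so that higher decisions induce higher controls. With $\Theta=K=\{0,1\}$, call a problem \emph{monotone} if $A$ can be ordered so that $u(a,1)-u(a,0)$ and every $\kappa_t(1\mid a,k^{t-1})$ are non-decreasing in $a$. This restriction does not remove the need for a dense set of lotteries.

\begin{corollary}\label{cor:monotone}
Let $T=2$, $K=\{0,1\}$ and $0<\delta_1<1$. If $L$ is not dense, some elementary pair passes every test in $\Xi_L$ although $V_g>V_f$ in a monotone problem. The pair can be chosen so that, in both experiments and after every first signal, control $1$ yields a second signal at least as informative as control $0$.
\end{corollary}

\subsection{The Shape of the Failed Tests}

Proposition \ref{prop:local} hides the failed tests in a ball. We now find all the sets in which they can be hidden. Recall that a set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities.

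\begin{theorem}\label{th:universal}
Let $T=2$, $K=\{0,1\}$ and $0<\delta_1<1$. For $O\subseteq[0,1]^n$, the following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item $O$ is semialgebraic and open in $[0,1]^n$.
\item There are an elementary pair $(f,g)$ and distinct signals $y_1,\dots,y_n\in Y_1$ such that
\[
O=\big\{(\xi_{y_1}(1),\dots,\xi_{y_n}(1)):(f,g)\text{ fails }\xi\big\}.
\]
\end{enumerate}
\end{theorem}

Only one control is drawn before the last decision, so no two entries of $\xi$ are ever multiplied along a history. The polynomials come from the garbling. We build a configuration of signals in which the decision-maker chooses a number and the realized controls record both that number and its product with an entry of $\xi$. Many such configurations, connected by linear inequalities, evaluate any polynomial.

\subsection{A First Application: The Cost of Deciding the Ranking}

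Let $T$ be finite, and let the input list $\delta$ and all the weights $f(h,\theta)$ and $g(s,\theta)$ as rational numbers. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. Their complements form the class $\forall\mathbb R$, which lies between coNP and PSPACE; see \citet{matousek}.

\begin{theorem}\label{th:complexity}
\begin{enumerate}[label=(\alph*)]
\item Deciding whether $f$ is more valuable than $g$ is $\forall\mathbb R$-complete.
\item Deciding whether $V_f\ge V_g$ in all problems with deterministic control maps is \textup{coNP}-complete.
\end{enumerate}
Both statements remain true for elementary pairs with $T=|K|=2$ and $\delta=(1/2,1/2)$.
\end{theorem}

Each single test is a linear program, so all the difficulty lies in the quantifier over tests. Unless $\mathrm{NP}=\mathrm{coNP}$, the controlled ranking has no certificate that can be checked in polynomial time, as Blackwell's garbling can.

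The construction also has an unconditional consequence. Apply it to the set defined by $0<z_1<1/2$ and $0<z_{i+1}<z_i^2$ for $i<n$. We obtain a pair of size polynomial in $n$ for which $f$ is not more valuable than $g$. Yet for every $N\le2^{2^{n-1}}$, it passes all the tests whose probabilities are multiples of $1/N$.

\subsection{A Second Application: The Arrival Time of News}

We return to an application of \citet[Section 4.4]{rv}. The state is fixed, $T=2$ and $0<\delta_1<1$. There is one informative piece of news, whose arrival time is independent of the state. Under $f$, it arrives in period 1 with probability $\alpha_1$, in period 2 with probability $\alpha_2^k$ when the control is $k$, and otherwise never. Under $g$, the probabilities are $\beta_1$ and $\beta_2^k$. Put
\[
A_k=\alpha_1+\delta_2\alpha_2^k,\qquad B_k=\beta_1+\delta_2\beta_2^k,\qquad\underline A=\min_kA_k.
\]
Let $\chi=1$ if $\alpha_1\ge\beta_1$, and $\chi=(1-\beta_1)/(1-\alpha_1)$ otherwise.

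\begin{proposition}\label{prop:arrival}
The experiment $f$ is more valuable than $g$ if and only if $\chi A_k+(1-\chi)\underline A\ge B_k$ for all $k$.
\end{proposition}

\begin{proof}
Fix a problem. Let $v$ be the best expected payoff under the prior, $v+E$ the best expected payoff with the news, and $v-c(a)$ the expected payoff of $a$ under the prior. Controls matter only if no news has arrived in period 1, so
\[
V_f=v+\max_a\Big\{E\sum_k\kappa_1(k\mid a)A_k-\delta_1(1-\alpha_1)c(a)\Big\},
\]
and likewise for $g$. Suppose the inequalities hold, and let $a$ attain the maximum for $g$. Under $f$, choose $a$ with probability $\chi$, and otherwise a decision with $c=0$. The first term is at least as large as under $g$. The cost is no larger, as $\chi(1-\alpha_1)\le1-\beta_1$.

Conversely, fix $k$ and a payoff function with $E>0$. The control map that is constant at $k$ gives $A_k\ge B_k$, which settles the case $\chi=1$. If $\chi<1$, offer two copies of each decision. One induces a control attaining $\underline A$. The other induces $k$ and has its payoff lowered by $E(A_k-\underline A)/(\delta_1(1-\alpha_1))$. Then $V_f=v+E\underline A$, while $V_g\ge v+EB_k-\chi E(A_k-\underline A)$. The inequality follows.
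\end{proof}

Proposition 1 of \citet{rv} gives the condition $A_k\ge B_k$ for all $k$. That condition is necessary, and it coincides with ours when $\alpha_1\ge\beta_1$. It is not sufficient in general, because early news also saves the cost of inducing a good control. For example, take $\delta=(1/2,1/2)$, $\alpha_1=0$, $(\alpha_2^0,\alpha_2^1)=(1/2,1)$, $\beta_1=1/4$ and $(\beta_2^0,\beta_2^1)=(0,1/2)$. Then $A_k=B_k$ for both controls, but $\chi A_1+(1-\chi)\underline A=7/16<1/2=B_1$.

\section{Related Literature and Discussion}\label{sec:lit}

The model, the test kernels and the question we answer are due to \citet{rv}. For exogenous information, \citet{greenshtein} ranks experiments in all sequential problems (see also \citealp{oliveira}), and \citet{ww} rank them in separable and discounted problems. \citet{mu} compare large samples of a fixed size, and \citet{liliu} let the decision-maker choose when to stop sampling. In none of these papers does the decision problem specify how decisions map into controls, which is the source of the quantifier studied here.

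Theorem \ref{th:loss} combines known tools. Part (b) is an analogue of the randomization criterion of \citet{lecam}; see \citet{torgersen}. Plans are the realization plans of the sequence form \citep{stengel}. The coupling in part (c) is the one behind the simulation lemma of \citet{kearns}. The new constructions are those for Theorems \ref{th:dense} to \ref{th:complexity}. The configuration in Proposition \ref{prop:local} was suggested by the extremal convex functions of \citet{johansen}. The argument that separates the cells in the proof of Theorem \ref{th:universal} is standard in martingale transport \citep{bj}.

Theorem \ref{th:universal} is a universality theorem in the spirit of \citet{mnev}. The closest complexity results concern parametric Markov decision processes. \citet{junges} prove $\exists\mathbb R$-completeness of reachability problems, and \citet{engelen} prove $\forall\mathbb R$-completeness of deciding whether one state is never worse than another. In those problems, the instance fixes the objective and may write polynomials directly on the transitions. Here the instance consists of two experiments only. Payoffs and lotteries range freely, and any relation among the lotteries has to be enforced by information.

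Our lower bounds assume $0<\delta_1<1$, and we have not optimized their constants. In particular, we do not determine how the best constant in Theorem \ref{th:dense} varies with the patience of the decision-maker.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:loss}}

\textbf{Plans and strategies.} Fix $\xi$ and a strategy $\sigma$ under $f$ with decisions in $S$. For $h=(x^t,k^{t-1})$, with initial segments $h^i$, let
\[
r(h,s)=\sum_{s^{t-1}}\Big[\prod_{i<t}\sigma_i(s_i\mid h^i,s^{i-1})\,\xi_i(k_i\mid s_i,k^{i-1})\Big]\sigma_t(s\mid h,s^{t-1}).
\]
Then $r$ satisfies (\ref{eq:flow}), and $f(h,\theta)r(h,s)$ is the probability that the history, decision and state in period $t$ are $(h,s,\theta)$. Conversely, given a plan $r$, let $\gamma(s\mid h)=r(h,s)/\sum_{s'}r(h,s')$, with $\gamma(\cdot\mid h)$ arbitrary if the denominator vanishes. By induction on $|h|$, the garbling $\gamma$ induces $r$. Strategies, garblings and plans thus generate the same set $\{F^r\}$ of probabilities on $S\times\Theta$, and this set is convex. The Hahn--Banach formula for the distance to a convex set in $\ell^1(S\times\Theta)$ gives
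\begin{equation}\label{eq:dual}
d(\xi)=\sup_{u:S\times\Theta\to[0,1]}\Big[G^\xi(u)-\sup_rF^r(u)\Big].
\end{equation}

\textbf{(a)} We must show that the infimum defining $d(\xi)$ is attained when it is zero. If $T<\infty$, the plans form a compact set. Let $T=\infty$ and $\|F^{r_n}-G^\xi\|\to0$. Let $H^+$ be the set of histories with $f(h):=\sum_\theta f(h,\theta)>0$. It is closed under taking initial segments. For $h\in H^+$ and $S'\subseteq S$,
\[
\delta_{|h|}f(h)\sum_{s\notin S'}r_n(h,s)\le F^{r_n}\big((S\setminus S')\times\Theta\big).
\]
A finite $S'$ makes the right side small uniformly in $n$. Along a diagonal subsequence, $r_n(h,\cdot)$ therefore converges in $\ell^1(S)$ for every $h\in H^+$. The limit satisfies (\ref{eq:flow}) on $H^+$. It defines a garbling on $H^+$, which we extend arbitrarily, and the plan $r$ of this garbling agrees with the limit on $H^+$. Fatou's lemma gives $F^r\le G^\xi$ pointwise. Both are probabilities, so they are equal.\medskip

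\textbf{(b)} Take $\xi\in\Xi_L$, $u:S\times\Theta\to[0,1]$ and a finite $N\le T$. Restrict the decisions to the histories of length at most $N$. In this problem, truthful announcements up to period $N$ give $V_g\ge G^\xi(u)-\sum_{t>N}\delta_t$, while $V_f\le\sup_rF^r(u)$. Letting $N$ increase to $T$ and using (\ref{eq:dual}), we get $D_L\ge d(\xi)$.

Conversely, take a problem $(A,u,\kappa)$ with payoffs in $[0,1]$ and lotteries in $L$. Under $g$, the history determines the belief about the states, whatever the past decisions were. By dynamic programming, some map $a:S\to A$ is an optimal strategy. Put
\[
\xi_t(\cdot\mid s,k^{t-1})=\kappa_t(\cdot\mid a(s),k^{t-1}),\qquad u'(s,\theta)=u(a(s),\theta).
\]
Then $\xi\in\Xi_L$ and $V_g=G^\xi(u')$. Under $f$, drawing $s$ from a garbling $\gamma$ and choosing $a(s)$ earns $F^{\xi,\gamma}(u')$. Hence $V_g-V_f\le d(\xi)$.\medskip

\textbf{(c)} Suppose that corresponding lotteries of $\xi$ and $\xi'$ are within distance $\varepsilon$. Run the same garbling against both tests, coupling the controls optimally as long as the two processes agree. They differ by the period-$t$ decision with probability at most $\min\{1,(t-1)\varepsilon\}$. The same holds for truthful announcements under $g$. Therefore
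\begin{equation}\label{eq:lip}
|d(\xi)-d(\xi')|\le2\sum_t\delta_t\min\{1,(t-1)\varepsilon\}.
\end{equation}
For every $\xi$ and every $\varepsilon>\rad(L)$, there is such a $\xi'$ in $\Xi_L$. Apply (b) and let $\varepsilon$ decrease to $\rad(L)$. The inequality $D_L\le D$ holds by definition. \hfill$\blacksquare$

\subsection{From Linear Inequalities to Experiments}

The remaining proofs share one construction. A \emph{blueprint} specifies finite sets $X_1$ and $Y_1$, positive masses $\mu(x)$ and $\nu(y)$, and real locations $p(x)$ and $p(y)$. A \emph{transport} is a function $\pi:X_1\times Y_1\to\mathbb R_+$ such that
\begin{equation}\label{eq:transport}
\sum_y\pi(x,y)=\mu(x),\qquad\sum_x\pi(x,y)=\nu(y),\qquad\sum_x\pi(x,y)p(x)=\nu(y)p(y).
\end{equation}
We say that $y$ \emph{draws} $\pi(x,y)$ from $x$, and we require that some transport exists. Given lotteries $(\xi_y)_{y\in Y_1}$, let $\rho(x,k)=\sum_y\pi(x,y)\xi_y(k)$. The blueprint also specifies inequalities
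\begin{equation}\label{eq:ineq}
\sum_{x,k}a_j(x,k)\rho(x,k)\ \ge\ \sum_{y,k}b_j(y,k)\nu(y)\xi_y(k),\qquad j=1,\dots,J.
\end{equation}
Since $\sum_k\xi_y(k)=1$, any weak affine inequality in $\rho$ and $(\xi_y)_y$ can be written in this form.

A blueprint is \emph{normalized} if $\mu$ and $\nu$ are probabilities, the locations lie in $[2/5,3/5]$ and have mean $1/2$, and $|a_j|,|b_j|\le1$. We can always normalize, by rescaling the masses and the inequalities and applying an increasing affine map to the locations. This does not change the lotteries for which (\ref{eq:transport}) and (\ref{eq:ineq}) have a solution.

A \emph{certificate} consists of $\lambda\in\mathbb R_+^J$ and affine functions $\ell_y:\mathbb R\to\mathbb R$, one for each $y\in Y_1$. With $a^\lambda=\sum_j\lambda_ja_j$ and $b^\lambda=\sum_j\lambda_jb_j$, its \emph{margin} at $\xi$ is
\[
\Gamma=\sum_y\nu(y)\big[\ell_y(p(y))+\langle b^\lambda(y,\cdot),\xi_y\rangle\big]-\sum_x\mu(x)\max_y\big[\ell_y(p(x))+\langle a^\lambda(x,\cdot),\xi_y\rangle\big].
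\]

\begin{lemma}\label{lem:blueprint}
Let $0<\delta_1<1$. For each normalized blueprint, there is an elementary pair with first-period signal sets $X_1$ and $Y_1$, and second-period signal sets depending only on $J$, such that:
\begin{enumerate}[label=(\roman*)]
\item The pair passes $\xi$ if and only if some transport satisfies (\ref{eq:ineq}).
\item If a certificate has margin $\Gamma>0$ at $\xi$, with $\sum_j\lambda_j\le B$ and all $|\ell_y|\le B$ on $[0,1]$, then $d(\xi)\ge c\,\Gamma$, where $c>0$ depends only on $J$, $B$ and $\delta_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The experiments.} We identify a belief with the probability of state 1. Let $\eta=1/(4(J+1))$ and $\zeta_i=i\eta$ for $i=0,\dots,J+1$, so that $\zeta_i\le1/4$. Write $[\zeta]$ for the point mass at $\zeta$, and define
\[
\Lambda_p=\frac{8(1-p)}{7J}\sum_{j=1}^J[\zeta_j]+\frac{8p-1}{7}[1],\qquad
\Sigma_j=\frac1{5J}\Big(\tfrac12[\zeta_{j-1}]+\tfrac12[\zeta_{j+1}]-[\zeta_j]\Big).
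\]
For $p\in[2/5,3/5]$, $\Lambda_p$ is a probability with mean $p$, since $\zeta_1,\dots,\zeta_J$ average to $1/8$. It puts at least $16/(35J)>2/(5J)$ on each of these points. Each $\Sigma_j$ vanishes on affine functions and is non-negative on convex ones. Hence
\[
Q_{x,k}=\Lambda_{p(x)}+\sum_j(1+a_j(x,k))\Sigma_j
\]
is a probability with mean $p(x)$ on $X_2=Y_2=\{\zeta_0,\dots,\zeta_{J+1},1\}$.

Under $f$, the first signal $x$ has probability $\mu(x)$ and induces the belief $p(x)$. After $(x,k)$, the second signal $\zeta$ has probability $Q_{x,k}(\{\zeta\})\zeta/p(x)$ in state 1 and $Q_{x,k}(\{\zeta\})(1-\zeta)/(1-p(x))$ in state 0. It thus has law $Q_{x,k}$ and induces the belief $\zeta$. Define $g$ in the same way from $\nu$ and the $b_j$. In both experiments the prior is uniform. Below, we view the payoff of a decision $s$ as an affine function $u_s$ of the belief.\medskip

\emph{A feasible transport passes the test.} Suppose $\pi$ satisfies (\ref{eq:ineq}), and call the two sides $\bar a_j\ge\bar b_j$. Take any $u:S\times\Theta\to[0,1]$, and let $v=\sup_su_s$, a convex function. Under $f$, announce $y$ after $x$ with probability $\pi(x,y)/\mu(x)$. By (\ref{eq:transport}), the first-period payoff is $\sum_y\nu(y)u_y(p(y))$, the same as for truthful announcements under $g$. From period 2 on, the belief has law $\Lambda_{1/2}+\sum_j(1+\bar a_j)\Sigma_j$ under $f$, and law $\Lambda_{1/2}+\sum_j(1+\bar b_j)\Sigma_j$ under $g$. The integral of $v$ is at least as large under the first law. Under $f$, the decision-maker can come arbitrarily close to this integral in every later period, while truthful announcements under $g$ earn at most the integral under the second law. So $d(\xi)=0$ by (\ref{eq:dual}).\medskip

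\emph{Proof of (ii).} Let $R=(1-\delta_1)/\delta_1$ and
\[
\phi(\zeta)=\frac{5J}{\eta}\sum_j\lambda_j|\zeta-\zeta_j|,\qquad\text{so that }\Sigma_j(\phi)=\lambda_j.
\]
Let $\phi_i$ be a supporting line of $\phi$ at $\zeta_i$. Choose $C>0$, depending only on $J$, $B$ and $\delta_1$, that bounds $R\sum_j\lambda_j$ and bounds all $|R\ell_y|$ and $|\phi_i|$ on $[0,1]$. Define
\[
u_s(\zeta)=\begin{cases}
R\,\ell_y(\zeta)&\text{if }s=y\in Y_1,\\
60C(1/3-\zeta)+\phi_i(\zeta)&\text{if the second signal of $s$ is }\zeta_i,\\
60C(\zeta-2/3)&\text{if the second signal of $s$ is }1,
\end{cases}
\]
and $v=\max_su_s$. At the belief $\zeta_i$, a history with second signal $\zeta_i$ is an optimal decision. Indeed, it earns at least $5C$, and the other supporting lines lie below $\phi$. At the belief 1, a history with second signal 1 is optimal. Thus truthful announcements under $g$ earn $v$ from period 2 on. Moreover, $v-\phi$ is affine on $\{\zeta_0,\dots,\zeta_{J+1}\}$, so $\Sigma_j(v)=\lambda_j$.

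Under $f$, announcing $s$ after $x$ and continuing optimally earns
\[
(1-\delta_1)\Big[\Lambda_{p(x)}(v)+\sum_j\lambda_j\Big]+\delta_1\Big[u_s(p(x))+R\,\langle a^\lambda(x,\cdot),\xi_1(\cdot\mid s)\rangle\Big].
\]
The last bracket is at least $-2C$ if $s\in Y_1$. Otherwise, since $p(x)\in[2/5,3/5]$, it is at most $-60C/15+2C=-2C$. So some $s\in Y_1$ is optimal. Under $g$, truthful announcements after $y$ earn the same expression with $s=y$, and with $p(y)$ and $b^\lambda(y,\cdot)$ in place of $p(x)$ and $a^\lambda(x,\cdot)$. The first bracket has the same average under $\mu$ and $\nu$, because $\Lambda_p$ is affine in $p$. Hence
\[
G^\xi(u)-\sup_rF^r(u)=(1-\delta_1)\Gamma.
\]
Since $|u|\le61C$, rescaling $u$ into $[0,1]$ gives $d(\xi)\ge(1-\delta_1)\Gamma/(122C)$.\medskip

\emph{Completion of (i).} Suppose that no transport satisfies (\ref{eq:ineq}). Apply Farkas' lemma on the polytope of all $\pi\ge0$ with first marginal $\mu$. The multipliers of the last two conditions in (\ref{eq:transport}) form affine functions $\ell_y$, and those of (\ref{eq:ineq}) form a vector $\lambda\ge0$, such that
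\[
\sum_{x,y}\pi(x,y)\big[\ell_y(p(x))+\langle a^\lambda(x,\cdot),\xi_y\rangle\big]<\sum_y\nu(y)\big[\ell_y(p(y))+\langle b^\lambda(y,\cdot),\xi_y\rangle\big]
\]
on the whole polytope. Maximizing the left side shows that this certificate has a positive margin. By (ii), the pair fails $\xi$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:local}, Theorem \ref{th:dense} and Corollary \ref{cor:monotone}}

\textbf{Proposition \ref{prop:local}.} Let $m=|K|$. The set $X_1$ consists of $\xf$ at location $-1$, $\xm$ at location $0$, and a signal $x_k$ at location $\alpha_k$ for each $k\in K$. The set $Y_1$ consists of $y_*$ and a signal $y_k$ for each $k\in K$. Let $\pi^0$ equal $0$ at $(\xf,y_*)$ and at every $(x_k,y_k)$, and $1$ elsewhere. Define the masses, and the locations in $Y_1$, by requiring $\pi^0$ to be a transport. Every $y$ then has mass $m+1$. The blueprint has one inequality:
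\begin{equation}\label{eq:one}
-\sum_k\rho(x_k,k)\ \ge\ -1+\frac\varepsilon m-3\,\err,\qquad\text{where }\err=\sum_k\big(1-\xi_{y_k}(k)\big).
\end{equation}
In the notation of (\ref{eq:ineq}), the non-zero coefficients are $a(x_k,k)=-1$, $b(y_*,k)=(-1+\varepsilon/m)/(m+1)$, and $b(y_k,j)=-3/(m+1)$ for $j\ne k$. All lie in $[-1,0]$.\medskip

\emph{Tests far from $\alpha$ are passed.} Let $\beta=\xi_{y_*}$, $K^+=\{k:\beta_k>\alpha_k\}$ and $c_k=(\alpha(K^+)-\mathbf 1_{k\in K^+})/m$. Then
\[
|c_k|\le1/m,\qquad\sum_kc_k\alpha_k=0,\qquad\sum_kc_k\beta_k=-\|\beta-\alpha\|/m.
\]
Keep the zeros of $\pi^0$ and set
\begin{gather*}
\pi(x_j,y_*)=1+c_j,\qquad\pi(\xm,y_*)=1-\sum_jc_j,\qquad\pi(x_j,y_k)=1-\frac{c_j}{m-1}\quad(j\ne k),\\
\pi(\xf,y_k)=1+\frac{c_k\alpha_k}{m-1},\qquad\pi(\xm,y_k)=1+\frac{\sum_{j\ne k}c_j-c_k\alpha_k}{m-1}.
\end{gather*}
These numbers are non-negative. Because $\sum_kc_k\alpha_k=0$, the three sums in (\ref{eq:transport}) are the same as for $\pi^0$, so $\pi$ is a transport. As $\pi(x_j,y_k)\le2$,
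\[
\sum_j\rho(x_j,j)\le\sum_j(1+c_j)\beta_j+2\,\err=1-\frac{\|\beta-\alpha\|}m+2\,\err.
\]
Thus (\ref{eq:one}) holds when $\|\beta-\alpha\|\ge\varepsilon$.\medskip

\emph{The loss.} Take a test with $\xi_{y_*}=\alpha$ and $\xi_{y_k}(k)=1$ for all $k$. Consider the certificate $\lambda=1$, $\ell_{y_*}(p)=p$, $\ell_{y_k}=0$. At $x_j$, the expression maximized in the margin equals $\alpha_j-\alpha_j=0$ for $y_*$, $-1$ for $y_j$, and $0$ for the other $y_k$. Its maximum is $0$, as it is at $\xf$ and $\xm$. Since $\nu(y_*)p(y_*)=\sum_j\alpha_j=1$, the margin is $\varepsilon/m$.

To normalize, divide the masses by $(m+1)^2$ and send $p$ to $1/2+(p-\bar p)/20$, where $\bar p\in[-1,1]$ is the mean location. The margin becomes $\varepsilon/(m(m+1)^2)$, and $|\ell_y|\le11$ on $[0,1]$. Lemma \ref{lem:blueprint}, with $J=1$ and $B=11$, and Theorem \ref{th:loss}(b) complete the proof. \hfill$\blacksquare$\medskip

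\textbf{Theorem \ref{th:dense}.} The upper bound follows from Theorem \ref{th:loss}, and gives $(3)\Rightarrow(1)$. The implication $(1)\Rightarrow(2)$ is trivial. If $L$ is not dense, apply Proposition \ref{prop:local} with $\varepsilon=\rad(L)$ and a lottery $\alpha$ attaining the maximum in the definition of $\rad(L)$. The resulting pair passes every test in $\Xi_L$. This gives the lower bound and $(2)\Rightarrow(3)$. \hfill$\blacksquare$\medskip

\textbf{Corollary \ref{cor:monotone}.} Choose $\alpha$ with $0<\alpha_1<1$ at a distance $\varepsilon>0$ from $L$, and take the blueprint above before normalization. Every transport satisfies
\[
\sum_x(2-p(x))\rho(x,1)=\sum_y(2-p(y))\nu(y)\xi_y(1).
\]
Add $N$ times this identity to (\ref{eq:one}). The feasible transports are unchanged, so every test in $\Xi_L$ is passed. For $N\ge1$, the new coefficients satisfy $a(x,1)\ge a(x,0)$ and $b(y,1)\ge b(y,0)$. Control 1 therefore produces a mean-preserving spread of the beliefs produced by control 0.

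At the failed test above, replace $\ell_y(p)$ by $\ell_y(p)-N(2-p)\xi_y(1)$. The margin is unchanged. For $y_0$, $y_*$ and $y_1$, the slopes are now $0$, $1+N\alpha_1$ and $N$, and the probabilities of control 1 are $0$, $\alpha_1$ and $1$. Both triples are increasing when $N$ is large, and normalization preserves this order.

Consider the payoff $u$ built in the proof of Lemma \ref{lem:blueprint}(ii). Its slopes lie in $[-2C,2C]$ on $Y_1$. They are at most $-58C$ on the histories with a second signal $\zeta_i$, and equal $60C$ on those with second signal 1. The margin does not depend on the lotteries at these longer histories. Let $\xi_1$ assign control 0 to the former and control 1 to the latter, and let $\xi_2$ be constant. Then $(S,u,\xi)$ is a monotone problem with $V_g>V_f$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:universal}}

$(2)\Rightarrow(1)$. The tests form a finite-dimensional cube. The failed tests are an open subset by (\ref{eq:lip}), and a semialgebraic one by the Tarski--Seidenberg theorem. Coordinate projections preserve both properties.\medskip

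$(1)\Rightarrow(2)$. We write $\xi(y)$ for $\xi_y(1)$ and $\rho(x)$ for $\rho(x,1)$.\medskip

\textbf{Step 1: gates.} We construct \emph{gates} $e=1,\dots,N$, each with a label $i(e)\in\{1,\dots,n\}$, a real input $q_e$ and a real output $w_e$. We also construct a finite system $\mathcal R$ of weak affine inequalities in $(q,w)$ such that, for $z\in[0,1]^n$:
\begin{enumerate}[label=(G\arabic*)]
\item If $z\notin O$, then $\mathcal R$ has a solution with $|q_e|\le1$ and $w_e=q_ez_{i(e)}$ for all $e$.
\item If $z\in O$, then $\mathcal R$ has no solution with $w_e\ge q_ez_{i(e)}$ for all $e$.
\end{enumerate}
\smallskip
The finiteness theorem \citep[Theorem 2.7.2]{bcr} states that an open semialgebraic subset of $\mathbb R^n$ is a finite union of sets, each defined by finitely many strict polynomial inequalities. Applied to $O\cup(\mathbb R^n\setminus[0,1]^n)$, it gives finitely many non-empty finite sets of polynomials $\mathcal P_c$ with
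\begin{equation}\label{eq:O}
O=\bigcup_c\{z\in[0,1]^n:P(z)>0\text{ for all }P\in\mathcal P_c\}.
\end{equation}
So $z\notin O$ if and only if there are numbers $\omega_{c,P}$ such that, for every $c$,
\begin{equation}\label{eq:omega}
\omega_{c,P}\ge0\ \ (P\in\mathcal P_c),\qquad\sum_{P\in\mathcal P_c}\omega_{c,P}=1,\qquad\sum_{P\in\mathcal P_c}\omega_{c,P}P(z)\le0.
\end{equation}
Let each $\omega_{c,P}$ be the input of a gate of its own, with any label. For each non-constant monomial $z_{i_1}\cdots z_{i_l}$ of $P$, add a chain of gates labelled $i_1,\dots,i_l$. Require the first input to equal $\omega_{c,P}$, and each later input to equal the preceding output. If every gate is \emph{exact}, meaning that $w_e=q_ez_{i(e)}$, then the last output is $\omega_{c,P}$ times the monomial. Substituting these outputs turns (\ref{eq:omega}) into affine conditions, which we also put in $\mathcal R$. Add unused gates, and number all gates, so that $i(e)=e$ for $e\le n$.

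Finally, give every gate $e$ created so far a mirror $\bar e$ with the same label, and require $q_{\bar e}=-q_e$ and $w_{\bar e}=-w_e$. The inequalities in (G2) for $e$ and $\bar e$ then force both gates to be exact. This proves (G2). For (G1), take a solution of (\ref{eq:omega}), give the unused gates the input 0, and evaluate all gates exactly.\medskip

\textbf{Step 2: cells.} Gate $e$ receives a \emph{cell} of signals centered at location $8e$. At the center is a signal $y_e\in Y_1$ of mass 4. On each side of it is a \emph{wing}, made of six signals of its own:
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
&\multicolumn{4}{c|}{in $X_1$}&\multicolumn{2}{c|}{in $Y_1$}\\ \hline
signal&$\xf$&$\xm$&$x_a$&$x_b$&$y^0$&$y^1$\\ \hline
distance from the center&3&2&1&1&2&2\\ \hline
mass&2&2&2&2&3&3\\ \hline
\end{tabular}
\end{center}
For each wing, choose a parameter $\eta\in[-1,1]$, and put $m_1=1+\eta/2$ and $m_0=1-\eta/2$. Let
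\begin{itemize}
\item $y^1$ draw $(m_1,\,3-2m_1,\,m_1)$ from $(\xf,\xm,x_a)$,
\item $y^0$ draw $(m_0,\,3-2m_0,\,m_0)$ from $(\xf,\xm,x_b)$,
\item $y_e$ draw $(m_0,\,m_1)$ from $(x_a,x_b)$.
\end{itemize}
Since $m_0+m_1=2$, this is a transport for every choice of the parameters.

For an arbitrary transport, the \emph{readings} of a wing of cell $e$ are
\[
q=2\big(\rho(\xf)-1\big),\qquad w=2\big(\rho(x_b)-\xi(y_e)\big).
\]
Let $\err$ now denote the sum of $\xi(y^0)+1-\xi(y^1)$ over all wings. We claim:
\begin{enumerate}[label=(W\arabic*)]
\item For the transport above, every wing has $|q-\eta|\le3\,\err$ and $|w-\eta\,\xi(y_e)|\le3\,\err$.
\item If $\err=0$, then $w\ge q\,\xi(y_e)$ in every wing, for every transport.
\end{enumerate}
\smallskip
Claim (W1) follows from $\rho(\xf)=m_1\xi(y^1)+m_0\xi(y^0)$, $\rho(x_b)=m_0\xi(y^0)+m_1\xi(y_e)$ and $m_0,m_1\le3/2$.

For (W2), let $\hat p$ be one of the points $8e\pm1$ or $8e\pm3$. For any transport,
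\[
\sum_x\mu(x)|p(x)-\hat p|-\sum_y\nu(y)|p(y)-\hat p|=\sum_y\Big[\sum_x\pi(x,y)|p(x)-\hat p|-\nu(y)|p(y)-\hat p|\Big].
\]
Each bracket is non-negative. It vanishes exactly when $y$ does not draw from locations strictly on both sides of $\hat p$. The left side does not depend on $\pi$, and the transports above show that it is zero. Hence, in every transport, $y^0$ and $y^1$ draw only from their own wing, and $y_e$ draws only from the locations $8e\pm1$.

Fix a wing, and now let $m_0$ and $m_1$ be what $y^0$ and $y^1$ draw from $\xf$. Then $m_0+m_1=2$. Since $y^0$ lies midway between $\xf$ and $\{x_a,x_b\}$, it draws $m_0$ in total from $x_a$ and $x_b$. So at least $2-m_0=m_1$ of the mass of $x_b$ goes to $y^1$ or $y_e$. When $\err=0$, we have $\xi(y^0)=0$ and $\xi(y^1)=1\ge\xi(y_e)$. Therefore $\rho(\xf)=m_1$ and $\rho(x_b)\ge m_1\xi(y_e)$, which is (W2).\medskip

\textbf{Step 3: the inequalities.} Let $(q_e,w_e)$ be the readings of the left wing of cell $e$, and $(q'_e,w'_e)$ those of its right wing. The left wings will evaluate the gates. The right wings will compensate the decision-maker when a test gives different lotteries to cells with the same label. Write each inequality of $\mathcal R$ as $R(q,w)\le0$, scaled so that the absolute values of its linear coefficients sum to at most 1. The inequalities of the blueprint are
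\begin{align}
\Big|\sum_{e:\,i(e)=i}q'_e\Big|&\le3N\,\err&&\text{for each label }i,\label{eq:balance}\\
R(q,w)&\le-N\sum_ew'_e+(3N^2+3)\,\err&&\text{for each $R$ in }\mathcal R.\label{eq:main}
\end{align}
They amount to finitely many affine inequalities in $(\rho,\xi)$. Normalize, and let $(f,g)$ be the pair given by Lemma \ref{lem:blueprint}.\medskip

\emph{Every $z\in O$ comes from a failed test.} Take any test with
\begin{equation}\label{eq:honest}
\err=0\qquad\text{and}\qquad\xi(y_e)=z_{i(e)}\ \text{ for all }e.
\end{equation}
Suppose that a transport satisfies (\ref{eq:balance}) and (\ref{eq:main}). By (W2) and (\ref{eq:balance}),
\[
\sum_ew'_e\ge\sum_iz_i\sum_{e:\,i(e)=i}q'_e=0.
\]
By (\ref{eq:main}), $(q,w)$ then solves $\mathcal R$. By (W2), $w_e\ge q_ez_{i(e)}$ for all $e$. This contradicts (G2).\medskip

\emph{Every test with $z:=(\xi(y_1),\dots,\xi(y_n))\notin O$ is passed.} Let $(q^*,w^*)$ be the solution in (G1), and let $\Delta=\sum_e|\xi(y_e)-z_{i(e)}|$. Use the transport of Step 2, with parameter $q_e^*$ in the left wing of cell $e$ and parameter $\eta'_e$ in its right wing, where
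\[
\eta'_e=-\frac1N\operatorname{sign}\big(\xi(y_e)-z_{i(e)}\big)\quad(e>n),\qquad\eta'_i=-\sum_{e>n:\,i(e)=i}\eta'_e\quad(i\le n).
\]
The $\eta'_e$ lie in $[-1,1]$ and sum to zero within each label, so (W1) gives (\ref{eq:balance}). Moreover,
\[
\sum_e\eta'_e\,\xi(y_e)=\sum_e\eta'_e\big(\xi(y_e)-z_{i(e)}\big)=-\Delta/N,
\]
so (W1) gives $-N\sum_ew'_e\ge\Delta-3N^2\err$. The right side of (\ref{eq:main}) is thus at least $\Delta+3\,\err$. By (W1) again, every coordinate of $(q,w)$ is within $\Delta+3\,\err$ of the corresponding coordinate of $(q^*,w^*)$. Hence $R(q,w)\le\Delta+3\,\err$, and (\ref{eq:main}) holds. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:complexity}}

\textbf{Membership.} By Theorem \ref{th:loss} and (\ref{eq:dual}), $f$ is not more valuable than $g$ if and only if $V_f(S,u,\xi)<G^\xi(u)$ for some test $\xi$ and some $u:S\times\Theta\to[0,1]$. By backward induction, this inequality holds if and only if there is $W:H\to\mathbb R$ with $\sum_{x_1}W(x_1)<G^\xi(u)$ and
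\[
W(h)\ge\delta_t\sum_\theta f(h,\theta)u(s,\theta)+\sum_{k,x}\xi_t(k\mid s,k^{t-1})\,W(h,k,x)
\]
for all $h=(x^t,k^{t-1})$ and all $s$, the last sum being omitted when $t=T$. This is a system of polynomial conditions on $(\xi,u,W)$ of polynomial size, so problem (a) is in $\forall\mathbb R$. For (b), Theorem \ref{th:loss} shows that a negative answer is witnessed by a failed deterministic test. Such a test has polynomial size and is checked by linear programming.\medskip

\textbf{Hardness.} Suppose that $O$ is given in the form (\ref{eq:O}), by rational polynomials of bounded degree written as sums of monomials. The number of gates and inequalities is then polynomial in the size of the input. The explicit formulas in Lemma \ref{lem:blueprint} produce the rational weights of $(f,g)$ in polynomial time.

\citet[Lemma 5]{junges} prove that the following problem is $\exists\mathbb R$-hard: given polynomials of degree at most four, decide whether some point of $[0,1]^n$ makes all of them strictly negative. Let $O$ be the set of such points. Then $f$ is more valuable than $g$ if and only if $O$ is empty, which proves (a).

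For (b), take a Boolean formula in conjunctive normal form. Represent the literals by $z_i$ and $1-z_i$, and let $O$ be the set on which the literals of every clause have a positive sum. A failed deterministic test gives a point of $O\cap\{0,1\}^n$, that is, a satisfying assignment. Conversely, if $z$ is a satisfying assignment, some deterministic test satisfies (\ref{eq:honest}), and the pair fails it. So the pair passes all deterministic tests if and only if the formula is unsatisfiable. \hfill$\blacksquare$

\end{document}
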